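# The Limit of What-if Simulation for Doubly Stochastic Arrival Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator fitted to doubly stochastic Poisson arrivals can be run with its random rates multiplied by $c>1$, in order to evaluate a service system under demand that has never been observed. We determine how large $c$ can be when $n$ days of data are available. For finely recorded arrivals with daily volume at most $A\gg\log n$, there is a sharp threshold at $c-1=\frac2\pi\sqrt{\log n/A}$. Below it, every bounded performance measure can be estimated at a polynomial rate, whose minimax exponent we find explicitly. Above it, some performance measure cannot be estimated better than by ignoring the data. For heavily loaded counts in $p$ intervals, the same threshold and exponent hold with $p/2$ in place of $A$. The optimal rate is attained by a doubly stochastic simulator trained against explicit task-specific discriminators. We also locate the threshold up to a constant factor for every resolution and volume.

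## 1. Introduction

Service systems are staffed for future demand, but their simulation models are fitted to past demand. A standard model for the arrivals is the doubly stochastic Poisson process (DSPP), in which each day has its own random, unobserved rate function (Oreshkin et al. 2016). To represent growth, one multiplies the random rates by a factor $c>1$ and then generates the Poisson arrivals.

Zheng, Zheng and Zhu (2020) designed a simulator around this structure. Their DS-WGAN draws rates from a generative neural network and passes them to a Poisson simulator. They present what-if simulation, for example with 23% more demand, as one of its main advantages over a plain generative network. Their convergence theorem, however, concerns only $c=1$. They also leave open how finely the day should be divided, and how training should be adapted to a downstream task.

The case $c>1$ is different in kind. A day with lower demand can be made from an observed day by deleting arrivals at random, so simulating higher demand amounts to reversing this thinning. The law at demand $c$ is identified from unlimited data. The question is how far $n$ days of data can reach, by any method.

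We give three results.

1. **A sharp threshold and the exact rate.** Write $c-1=\gamma\sqrt{\log n/J}$, where $J$ is the daily volume for finely recorded arrivals and half the number of intervals for heavily loaded counts. The minimax error is $n^{-\alpha(\gamma)+o(1)}$ for $\gamma<2/\pi$, with an explicit function $\alpha$. For $\gamma>2/\pi$ it tends to the error of a blind guess.
2. **An optimal simulator.** A doubly stochastic simulator attains this rate, with a finite-sample guarantee, if it is trained to match the performance measure on deliberately degraded copies of the data.
3. **All resolutions and volumes.** A single formula gives the largest supportable growth, up to a constant factor.

The upper bound uses the fact that expected performance is an analytic function of the demand level, with growth governed by $J$. The lower bound has two parts. A code hides one bit in each day's rates, so that the bit can be read only on an unusually informative day. An oscillating perturbation of the rates then cancels the evidence left by the few such days that occur in the sample.

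The closest earlier work concerns the unseen species problem, which corresponds to one interval and the probability of a zero count. There the reach of the data is of order $\log n$ (Good and Toulmin 1956, Orlitsky et al. 2016, Polyanskiy and Wu 2019). Complex analysis has been used for related inverse problems by Moitra and Saks (2013) and Polyanskiy et al. (2017). Teh and Polyanskiy (2023) and Lim and Han (2024) estimate smoothed versions of a scalar Poisson mixing law. Demanet and Townsend (2019) and Batenkov et al. (2019) study stable extrapolation of analytic functions, and Quek et al. (2024) prove exponential lower bounds for undoing noise in quantum circuits. To our knowledge, no threshold was known for general functionals of a multivariate DSPP, even in order of magnitude.

We borrow three ideas. Adding noise in order to extrapolate backward is due to Cook and Stefanski (1994). Our codes are wiretap codes (Wyner 1975, Leung-Yan-Cheong and Hellman 1978, Ozarow and Wyner 1984), analyzed in part by soft covering (Han and Verdú 1993). Our perturbation is built from a spectral factor of the kind used in linear prediction (Wiener 1949).

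## 2. Model Setup

We observe $n\ge2$ independent and identically distributed days $\mathbf X_1,\dots,\mathbf X_n$, with empirical distribution $\hat\mu_n$.

At a finite resolution $p$, a day is a vector of $p$ interval counts. Given an unobserved vector $\Lambda\in\mathbb R_+^p$, the counts are independent Poisson variables with means $\Lambda_1,\dots,\Lambda_p$. We write $|\Lambda|=\sum_i\Lambda_i$.

The value $p=\infty$ means that the arrival epochs in $[0,T]$ are recorded. Then $\Lambda$ is a random nonnegative rate function and $|\Lambda|$ is its integral. Any finite-resolution model embeds in this one through piecewise constant rates, for which the counts are sufficient.

Let $\nu$ be the law of $\Lambda$, and let $\mu_{\nu,c}$ be the law of a day with rates $c\Lambda$. The data follow $\mu_{\nu,1}$. We consider two classes of rate laws:

$$
\mathcal P(p,A)=\{\nu:\ |\Lambda|\le A\ \text{a.s.}\},\qquad
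\mathcal H(p,s)=\{\nu:\ \Lambda\in[s,2s]^p\ \text{a.s.}\}.
$$

A *performance measure* is a measurable function $f$ from days to $[0,1]$. An example is the expected fraction of customers served on time when the day's arrivals are run through a queue with a given staffing plan. The what-if task is to estimate $\mu_{\nu,c}f=\int f\,d\mu_{\nu,c}$. Its minimax risk over a class $\mathcal P$ is

$$
R_n(c,\mathcal P)=\sup_f\ \inf_{\hat\theta}\ \sup_{\nu\in\mathcal P}\ \mathbb E\big|\hat\theta(\mathbf X_1,\dots,\mathbf X_n)-\mu_{\nu,c}f\big| .
$$

The estimator may be tailored to $f$, $c$ and $\mathcal P$, and it need not come from a simulator.

The constant guess $1/2$ shows that $R_n\le1/2$. The risk is also nondecreasing in $c$, because composing $f$ with thinning turns a task at one demand level into a task at any higher level.

## 3. Doubly Stochastic Simulator and What-if Training

We keep the simulator of Zheng et al. (2020), a rate generator followed by a Poisson simulator, and change the training objective. Section 3.1 defines the exponent and a weighting distribution. Section 3.2 defines the discriminators.

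### 3.1. The Exponent and the Weights

The function

$$
\Gamma(u)=\frac1\pi\int_{-1}^1\frac{t^2\,dt}{t^2+u^2}=\frac2\pi\Big(1-u\arctan\frac1u\Big),\qquad u>0,
$$

decreases strictly from $2/\pi$ to $0$. For $0<\gamma<2/\pi$, set $u=\Gamma^{-1}(\gamma)$ and

$$
\alpha(\gamma)=\frac{\arctan u}{\pi}-\frac{u\gamma}{2}.\tag{1}
$$

Differentiation gives $\alpha'(\gamma)=-u$, so $\alpha$ decreases from $1/2$ to $0$.

Let $\Xi$ be a centered Cauchy variable with scale $u$. Let $\omega$ be the conditional law of

$$
\frac1\pi\Big(\Xi\log\frac{\Xi+1}{\Xi-1}-2\Big)\quad\text{given }|\Xi|>1 .
$$

This is a probability distribution on $(0,\infty)$. It specifies how strongly the data are degraded during training.

### 3.2. Discriminators and Training Objective

For each performance measure $f$ we define a scale $\rho$ and discriminators $f_x$, $x\ge0$.

**For the class $\mathcal P(p,A)$.** Let $\rho>0$ solve $A\rho^2e^{2\rho/\pi}=\log n$. Let $f_x(\mathbf X)$ be the expected value of $f$ after each arrival in $\mathbf X$ is retained independently with probability $e^{-\rho x}$.

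**For the class $\mathcal H(p,s)$.** Let $\rho=\arccos(n^{-1/p})$. Define the randomized root transform, coordinate by coordinate, as

$$
\Psi(X)=2\operatorname{sgn}(X+U)\sqrt{|X+U|},\qquad U\sim\text{Uniform}(-\tfrac12,\tfrac12).
$$

It has a deterministic left inverse $\Psi^{-1}(y)$, the nonnegative integer nearest to $y|y|/4$. With $\mathbf Z$ an independent standard normal vector, let

$$
f_x(\mathbf X)=\mathbb E\Big[f\circ\Psi^{-1}\Big(\sqrt c\,\big[\Psi(\mathbf X)+\sqrt{e^{\rho x}-1}\,\mathbf Z\big]\Big)\,\Big|\,\mathbf X\Big].
$$

In both cases put $\gamma=(\log c)/\rho$, suppose that $0<\gamma<2/\pi$, and take the corresponding $\omega$. For a finite set $\mathcal F$ of performance measures, such as one for each candidate staffing plan, the training loss of a rate law $\nu'$ is

$$
\mathcal D(\nu')=\max_{f\in\mathcal F}\int\big|\mu_{\nu',1}f_x-\hat\mu_nf_x\big|\,\omega(dx).\tag{2}
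$$

A *trained simulator* is any $\hat\nu$ in the class whose loss is within $n^{-1/2}$ of the infimum over the class. It can be chosen measurably, since the laws $\mu_{\nu',1}$ form a separable set in total variation. We answer the what-if question by running it at demand $c$.

## 4. Statistical Theory of What-if Simulation

### 4.1. Assumptions and Theorem Statement

The class and the factor $c$ may depend on $n$.

**Assumption 1.** As $n\to\infty$, one of the following holds, and $J/\log n\to\infty$.

- a.) *Fine resolution.* $\mathcal P=\mathcal P(p,A)$ with $p/A\to\infty$, where $p=\infty$ is allowed. In this case $J=A$.
- b.) *Heavy traffic.* $\mathcal P=\mathcal H(p,s)$ with $s/(np)\to\infty$. In this case $J=p/2$.

**Theorem 1.** *Suppose that Assumption 1 holds and that $(c-1)\sqrt{J/\log n}\to\gamma\in(0,\infty]$. Then*

$$
R_n(c,\mathcal P)=n^{-\alpha(\gamma)+o(1)}\ \text{ if }\gamma<\frac2\pi,
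\qquad\qquad
R_n(c,\mathcal P)\to\frac12\ \text{ if }\gamma>\frac2\pi .
$$

The upper bound follows from a guarantee that holds at every sample size.

**Theorem 2.** *Let the class be $\mathcal P(p,A)$ with any $p$ and $A$, or $\mathcal H(p,s)$ with $s\ge np$. If $\gamma=(\log c)/\rho\in(0,2/\pi)$, then for every $\nu$ in the class a trained simulator satisfies*

$$
\mathbb E\max_{f\in\mathcal F}\big|\mu_{\hat\nu,c}f-\mu_{\nu,c}f\big|\le C\sqrt{\log(2|\mathcal F|)}\;n^{-\alpha(\gamma)} .
$$

*The constant $C$ is universal, and $C=3$ suffices for $\mathcal P(p,A)$.*

The next result imposes no relation among $n$, $p$ and $A$. Define

$$
k=\frac{\log n}{\log(e+(\log n)/A)},\qquad
\chi=\Big(1+\frac kA\Big)\Big(1+\frac kp\Big)-1,\qquad
h=\sqrt\chi+\chi .\tag{3}
$$

**Theorem 3.** *For every $\varepsilon\in(0,1/4)$ there are $C_\varepsilon$ and $n_\varepsilon$ such that, for all $n\ge n_\varepsilon$, $A\ge1$ and $p\in\{1,2,\dots,\infty\}$,*

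$$
R_n(c,\mathcal P(p,A))\le\varepsilon\ \text{ if }0\le c-1\le h/C_\varepsilon,
\qquad
R_n(c,\mathcal P(p,A))\ge\tfrac12-\varepsilon\ \text{ if }c-1\ge C_\varepsilon h .
$$

### 4.2. Implications

Under Assumption 1, the number of days needed to simulate demand $c$ is

$$
\exp\Big\{(1+o(1))\frac{\pi^2}{4}J(c-1)^2\Big\}.
$$

Collecting more days therefore extends the reach only slowly, whereas coarser resolution can extend it a great deal. For $n=300$, the threshold formula gives about 3% growth for arrival epochs with $A=2000$, and about 46% for $p=22$ heavily loaded intervals. These are values of an asymptotic formula, not finite-sample guarantees.

Theorem 3 also gives a rule for choosing the resolution. When $A\ge\log n$, all performance measures of the interval counts can be evaluated at demand $c$ precisely when, up to constants,

$$
\min(p,A)\lesssim\frac{c\,\log n}{(c-1)^2}.
$$

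**Remark 1.** The lower bounds are worst-case statements. The hard performance measures are built from decoders, and a particular queueing measure can be much easier. For example, suppose $f$ is an average of measures that each depend on one time window, and the class restricts the total rate in every window to $A_0$. The proof of Theorem 2 then applies with $A_0$ in place of $A$.

**Remark 2.** For finite $p$, the map $\nu\mapsto\mu_{\nu,c}$ is continuous on our classes from the weak topology to total variation. Hence a sufficiently large neural generator can meet the definition of a trained simulator. We make no claim about the cost of the optimization. By the same continuity, the lower bounds persist if $\nu$ must have a smooth positive density, as in Zheng et al. (2020), unless its smoothness constants are bounded uniformly.

**Remark 3.** For integer vectors, total variation is at most the Wasserstein distance $W_1$. Lemma 5(c) below therefore bounds the what-if error of any doubly stochastic simulator by $e^{C_0p}\,W_1(\mu_{\hat\nu,1},\mu_{\nu,1})^{\kappa/c}$, with universal $C_0,\kappa>0$. For fixed $p$ and $c$, this justifies the what-if use of Wasserstein-consistent simulators.

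## 5. Conclusion

The doubly stochastic structure supports what-if simulation up to a definite limit. We have found that limit and the optimal error below it in two regimes, together with a training objective that attains both. In all other regimes we have found its order. Two problems remain open: the exact constant when each interval receives a moderate number of arrivals, and the limit for specific queueing measures.

---

# Appendix

Throughout, $L=\log n$. We write $\|\cdot\|$ for the total variation norm, $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le\|P-Q\|$.

Le Cam's two-point bound, applied to the indicator of a set that attains the total variation distance, gives for any $\nu_\pm\in\mathcal P$

$$
R_n(c,\mathcal P)\ge\tfrac12\,\mathrm{TV}(\mu_{\nu_+,c},\mu_{\nu_-,c})\Big(1-\sqrt{nH^2(\mu_{\nu_+,1},\mu_{\nu_-,1})}\Big).\tag{4}
$$

Theorem 4 of Brown et al. (2004) states that if $X\sim\text{Poisson}(\lambda)$, the squared Hellinger distance between the law of $\Psi(X)$ and $N(2\sqrt\lambda,1)$ is at most $C/\lambda$, with $C$ universal. Since $H^2$ is subadditive over products and jointly convex, for $\nu\in\mathcal H(p,s)$, $c\ge1$ and $\mathbf X\sim\mu_{\nu,c}$ we have

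$$
H^2\big(\text{law of }\Psi(\mathbf X),\ \text{law of }2\sqrt{c\Lambda}+\mathbf Z\big)\le Cp/s.\tag{5}
$$

## EC.1. Main Proof of Theorems 1 and 2

### EC.1.1. An Analytic Map

Both bounds come from one function. For $\operatorname{Im}\xi>0$, let

$$
z(\xi)=-\frac1\pi\int_{-1}^1\frac{t\,dt}{t-\xi}.
$$

It extends continuously to real $\xi\ne\pm1$, where

$$
z(\xi)=\frac1\pi\Big(\xi\log\Big|\frac{1+\xi}{1-\xi}\Big|-2\Big)-i\xi\,\mathbf 1\{|\xi|<1\}.\tag{6}
$$

Moreover $z(iu)=-\Gamma(u)$, $z(\xi)=O(|\xi|^{-2})$ at infinity, and $\operatorname{Re}z\to+\infty$ at $\pm1$.

The imaginary part of $z$ is the Poisson integral of $-t\mathbf 1\{|t|<1\}$. The real part is at least $-2/\pi$, by (6) and the minimum principle. So $z$ takes values in the half-strip

$$
S=\{w:\ \operatorname{Re}w\ge-2/\pi,\ |\operatorname{Im}w|\le1\}.
$$

**Lemma 1.** *Let $F$ be analytic near $S$, with $|F(w)|\le e^{L(\operatorname{Im}w)^2/2}$ on $S$. Let $0<\gamma<2/\pi$, $u=\Gamma^{-1}(\gamma)$ and $\vartheta=\frac2\pi\arctan u$. Then*

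$$
|F(-\gamma)|\le n^{-\alpha(\gamma)}\Big(\sqrt n\int|F|\,d\omega\Big)^{\vartheta}.
$$

*Proof.* The function $F\circ z$ is bounded and analytic in the upper half-plane, so

$$
\log|F(z(iu))|\le\mathbb E\log|F(z(\Xi))| .
$$

Direct integration gives $\mathbb P(|\Xi|>1)=\vartheta$ and $\mathbb E[\Xi^2;|\Xi|<1]=u\gamma$. By (6), the event $|\Xi|<1$ contributes at most $Lu\gamma/2$. By Jensen's inequality, the event $|\Xi|>1$ contributes at most $\vartheta\log\int|F|\,d\omega$. The claim follows because $\alpha(\gamma)=(\vartheta-u\gamma)/2$. ∎

### EC.1.2. Proof of Theorem 2

Consider first $\mathcal P(p,A)$. Given $\Lambda$, let $f^{(j)}\in[0,1]$ be the mean of $f$ when $j$ arrivals are placed independently according to $\Lambda/|\Lambda|$. Then

$$
\mu_{\nu,\zeta}f-\tfrac12=\mathbb E\sum_{j\ge0}e^{-\zeta|\Lambda|}\frac{(\zeta|\Lambda|)^j}{j!}\big(f^{(j)}-\tfrac12\big).
$$

This defines an entire function of $\zeta$. For any $\nu,\nu'$ in the class,

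$$
|\mu_{\nu',\zeta}f-\mu_{\nu,\zeta}f|\le e^{A(|\zeta|-\operatorname{Re}\zeta)}.\tag{7}
$$

Put $F_f(w)=\mu_{\hat\nu,\zeta}f-\mu_{\nu,\zeta}f$ with $\zeta=e^{-\rho w}$. For $w\in S$, the exponent in (7) is at most

$$
Ae^{2\rho/\pi}\rho^2(\operatorname{Im}w)^2/2=L(\operatorname{Im}w)^2/2,
$$

so Lemma 1 applies. The value $F_f(-\gamma)$ is the what-if error. For $x\ge0$, thinning gives $F_f(x)=\mu_{\hat\nu,1}f_x-\mu_{\nu,1}f_x$. Therefore

$$
\max_{f\in\mathcal F}\int|F_f|\,d\omega\le\mathcal D(\hat\nu)+\mathcal D(\nu)\le2\mathcal D(\nu)+n^{-1/2}.
$$

The maximal inequality for means of $[0,1]$-valued variables gives $\mathbb E\mathcal D(\nu)\le\sqrt{\log(2|\mathcal F|)/(2n)}$. By Lemma 1 and the concavity of $t\mapsto t^\vartheta$, the expected maximal error is at most

$$
\big(1+\sqrt{2\log(2|\mathcal F|)}\big)\,n^{-\alpha(\gamma)}\le3\sqrt{\log(2|\mathcal F|)}\,n^{-\alpha(\gamma)} .
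$$

Now consider $\mathcal H(p,s)$. Define

$$
G_\nu(v)=\mathbb E\,f\circ\Psi^{-1}\big(\sqrt c\,[2\sqrt\Lambda+\sqrt v\,\mathbf Z]\big).
$$

For $\operatorname{Re}v>0$, the kernel $(2\pi v)^{-p/2}e^{-\|y\|_2^2/(2v)}$ has integral one and $L^1$ norm $(\cos\arg v)^{-p/2}$. So $G_\nu$ extends analytically to that half-plane. Centering $f$ at $1/2$ as before, $F_f(w)=G_{\hat\nu}(e^{\rho w})-G_\nu(e^{\rho w})$ satisfies on $S$

$$
|F_f(w)|\le\cos(\rho\operatorname{Im}w)^{-p/2}\le(\cos\rho)^{-p(\operatorname{Im}w)^2/2}=e^{L(\operatorname{Im}w)^2/2}.
$$

The second inequality holds because $-\log\cos$ is an even power series with nonnegative coefficients.

By (5), $F_f(-\gamma)$ is within $Cn^{-1/2}$ of the what-if error. For $x\ge0$, $F_f(x)$ is within $Cn^{-1/2}$ of $\mu_{\hat\nu,1}f_x-\mu_{\nu,1}f_x$. The preceding argument applies with a larger constant. ∎

### EC.1.3. A Perturbation That Is Invisible on a Half-Line

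Let $W(\xi)=i\int_0^\xi z$. This function is continuous on the closed upper half-plane, has a finite limit at infinity, and satisfies $W(-\bar\xi)=\overline{W(\xi)}$. By (6),

$$
\operatorname{Re}W(\xi)=\tfrac12\min(\xi^2,1),\qquad\xi\in\mathbb R.\tag{8}
$$

Fix $r\in(1,2)$ and define the real functions

$$
\Phi(y)=\int_{-1}^1e^{rL(i\xi y-W(\xi))}\,d\xi,\qquad
\beta(x)=\int_{-1}^1e^{rL(i\xi(x-2/\pi)-W(\xi))+L\xi^2/2}\,d\xi .
$$

By (8), $|\beta|\le2$. Gaussian integration gives

$$
\int_{\mathbb R}e^{-r^2L(x-y)^2/2}\beta(x)\,dx=\sqrt{\frac{2\pi}{r^2L}}\;\Phi\Big(y-\frac2\pi\Big).\tag{9}
$$

The following lemma is proved in Section EC.2.

**Lemma 2.** *As $L\to\infty$:*

- *(a) $\sup_{y\ge0}|\Phi(y)|\le e^{-rL/2+o(L)}$.*
- *(b) $\Phi(-\gamma)=e^{-rL\alpha(\gamma)+o(L)}$, locally uniformly in $\gamma\in(0,2/\pi)$.*
- *(c) For each $\delta>0$, $\sup_{|x|\ge\delta}|\beta(x)|$ is exponentially small in $L$. On a fixed neighborhood of $0$, $\beta(x)=e^{-LI(x)+o(L)}>0$ uniformly, where $I$ is continuous and $I(0)=0$.*

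We transfer these facts to any asymptotically Gaussian exponential family. Let

$$
Q_x(dy)=e^{L(xy-\psi(x))}Q_0(dy)
$$

be probability laws on $\mathbb R$, depending on $n$, such that $\psi(x)\to x^2/2$ for every real $x$. By convexity the convergence is locally uniform. For a signed measure $b$, write $Q_b=\int Q_x\,b(dx)$. Set $y_*=2r^2/\pi$ and $B=\sqrt{10/(r^2-1)}$.

**Lemma 3.** *There are a signed measure $b$ and a measure $\bar b\ge|b|$ on $[-B-2,B+2]$, with $\|b\|=1$ and $\|\bar b\|\to1$, such that:*

- *(a) $\int_{[y_*,\infty)}(dQ_b/dQ_{\bar b})^2\,dQ_{\bar b}=o(1/n)$.*
- *(b) $|Q_b|([y_*-r^2\gamma',\infty))\ge n^{-r\alpha(\gamma')-(r^2-1)-o(1)}$ for each $\gamma'\in(0,2/\pi)$.*
- *(c) $|Q_b|([t,\infty))\to1$ for each $t<0$.*

*Proof.* Define

$$
b(dx)=Z_n^{-1}\beta(x)\,e^{L(\psi(x)-r^2x^2/2)}\mathbf 1\{|x|\le B\}\,dx,
$$

where $Z_n$ makes $\|b\|=1$. Let $\bar b$ be $|b|$ plus $L^{-1}$ times Lebesgue measure on $[-B-2,B+2]$.

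Lemma 2(c) gives $Z_n=e^{o(L)}$. It also shows that, for every small $\delta$, the measure $b$ is positive on $[-\delta,\delta]$ and has variation $o(1)$ outside that interval. If $\delta<|t|$, Chernoff's bound gives $Q_x([t,\infty))\to1$ uniformly for $|x|\le\delta$. This proves (c).

Put $\tilde Q(dy)=e^{Ly^2/2}Q_0(dy)$. By the Gärtner–Ellis theorem, $Q_0$ satisfies a large deviation principle with speed $L$ and rate $y^2/2$. Hence $\tilde Q$ gives mass $e^{o(L)}$ to every fixed compact interval of positive length.

The factors involving $\psi$ cancel in $Q_b$, so

$$
Z_n\frac{dQ_b}{d\tilde Q}(y)=\int_{-B}^Be^{-L(y-x)^2/2-(r^2-1)Lx^2/2}\beta(x)\,dx .
$$

Extending the integral to $\mathbb R$ changes it by $O(e^{-5L})$, by the choice of $B$. Completing the square and using (9) gives

$$
Z_n\frac{dQ_b}{d\tilde Q}(y)=\sqrt{\frac{2\pi}{r^2L}}\;e^{-(1-r^{-2})Ly^2/2}\,\Phi\Big(\frac{y-y_*}{r^2}\Big)+O(e^{-5L}).\tag{10}
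$$

For (b), note that $(1-r^{-2})y^2/2\le r^2-1$ on $[0,y_*]$, and that $r\alpha+r^2-1<4$. Integrate (10) over a short interval with left endpoint $y_*-r^2\gamma'$, apply Lemma 2(b), and let the length of the interval tend to zero.

For (a), the Lebesgue part of $\bar b$ gives $dQ_{\bar b}/d\tilde Q\ge e^{-o(L)}$ on $[-B-2,B+2]$. By (10) and Lemma 2(a), the range $y_*\le y\le B+2$ contributes at most $e^{-rL+o(L)}$. On the remaining range we use $|dQ_b/dQ_{\bar b}|\le1$. Its contribution is then at most

$$
\sup_{|x|\le B}Q_x((B+2,\infty))\le\sup_{|x|\le B}e^{L(\psi(x+2)-\psi(x)-2B-4)}\le e^{-2L+o(L)}. \qquad∎
$$

### EC.1.4. Reduction to Hiding a Bit

Fix $\gamma\in(0,\infty)$ and $\varepsilon>0$. Call a quantity *negligible* if it is $O(n^{-K})$ for every $K$.

A *hiding scheme* assigns to each $|x|\le B+2$ and $\sigma\in\{\pm1\}$ a joint law $P_{x,\sigma}$ of $(\mathbf X,\mathbf X',Y,Y')$. Here $\mathbf X$ and $\mathbf X'$ are days at demand $1$ and $c$, and the real variables $Y$ and $Y'$ measure how informative these days are. We require four properties. Each error need only be negligible after integration against $\bar b(dx)$.

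- **(H1)** $Y\sim Q_x$, and the law of $(Y,Y')$ does not depend on $\sigma$. The conditional law of $Y$ given $Y'$ does not depend on $x$. The event $Y'-Y<\gamma-\varepsilon$ has negligible probability.
- **(H2)** For each $\sigma$, the conditional law of $\mathbf X$ given $Y$ does not depend on $x$.
- **(H3)** $\|P_{x,+}(\mathbf X\in\cdot\,,Y<y_*)-P_{x,-}(\mathbf X\in\cdot\,,Y<y_*)\|$ is negligible.
- **(H4)** Outside an event of negligible probability, some function of $\mathbf X'$ equals $(Y',\sigma)$ when $Y'\ge y_*+\varepsilon$ and equals a blank symbol otherwise.

Let $P_\pm$ be the mixtures obtained by drawing $(x,\sigma)$ from the probability law

$$
\frac{\bar b(dx)\pm\sigma\,b(dx)}{2\|\bar b\|}.
$$

**Lemma 4.** *The laws of $\mathbf X$ under $P_+$ and $P_-$ have squared Hellinger distance $o(1/n)$. The laws of $\mathbf X'$ have total variation distance at least*

$$
\|\bar b\|^{-1}\,|Q_b|\big([y_*+2\varepsilon-\gamma,\infty)\big)
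$$

*minus a negligible term.*

*Proof.* Split each law of $\mathbf X$ according to whether $Y<y_*$. The squared Hellinger distance is subadditive under this splitting. The parts with $Y<y_*$ differ negligibly, by (H3).

By (H2), the other two parts are images, under one Markov kernel, of the laws of $(Y,\sigma)$ restricted to $Y\ge y_*$. These laws are $(Q_{\bar b}\pm\sigma Q_b)/(2\|\bar b\|)$. Their squared Hellinger distance on $Y\ge y_*$ is at most twice the integral in Lemma 3(a). This proves the first claim.

Let $Q'_x$ be the law of $Y'$. By (H4), the distance between the laws of $\mathbf X'$ is at least $\|\bar b\|^{-1}|Q'_b|([y_*+\varepsilon,\infty))$, up to a negligible term. By (H1), $Q_b$ is the image of $Q'_b$ under a Markov kernel. With $t=y_*+2\varepsilon-\gamma$, this gives

$$
|Q_b|([t,\infty))\le|Q'_b|([y_*+\varepsilon,\infty))+\int P_{x,+}(Y'<y_*+\varepsilon,\ Y\ge t)\,|b|(dx).
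$$

The last event implies $Y'-Y<\gamma-\varepsilon$, so the integral is negligible. ∎

We now build a hiding scheme in each regime. Put

$$
\rho_0=\sqrt{L/J}\to0,\qquad\Delta=\sqrt{JL}=L/\rho_0,
$$

so that $c-1=(\gamma+o(1))\rho_0$. For every fixed $\kappa>0$, $e^{-\kappa\Delta}$ is negligible. Both schemes use a random code. We bound the errors in expectation over the code, uniformly in $x$. Some fixed code then makes all the integrated errors negligible.

### EC.1.5. A Hiding Scheme at Fine Resolution

**The pair code.** Take $m$ disjoint pairs of intervals and independent uniform vectors $\mathbf q_1,\dots,\mathbf q_m\in\mathbb F_2^\ell$. Each day, draw $\mathbf w\in\mathbb F_2^\ell$ with first bit $(1+\sigma)/2$ and the other bits independent and fair. For a total rate $a$, put rate $a/m$ on the first or second interval of pair $j$ according to the bit $\langle\mathbf q_j,\mathbf w\rangle$. All other rates are zero.

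The pair totals are independent Poisson variables, independent of the code and of $\mathbf w$. A day reveals these totals and the bits of the $D$ occupied pairs. Given the totals, union bounds give two facts.

- The first unit vector lies in the span of the occupied $\mathbf q_j$ with probability at most $2^{D-\ell}$. If it does not, the revealed bits have the same law for both values of $\sigma$.
- The occupied $\mathbf q_j$ fail to span $\mathbb F_2^\ell$ with probability at most $2^{\ell-D}$. If they span, the day determines $\sigma$.

**Verification of (H1) and (H2).** Choose a finite $m\le p/2$ with $m/A\to\infty$. Use the total rate

$$
a_x=a_0e^{\rho_0x},\qquad a_0=A(1-\sqrt{\rho_0}),
$$

which is at most $A$ for $|x|\le B+2$ and large $n$. Generate $\mathbf X'$ at demand $c$ and thin it to obtain $\mathbf X$. Let $N'$ and $N$ be their total counts, and put

$$
Y=(N-a_0)/\Delta,\qquad Y'=(N'-a_0)/\Delta .
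$$

The laws of $Y$ form an exponential family with

$$
\psi(x)=a_0(e^{\rho_0x}-1-\rho_0x)/L\to x^2/2 .
$$

Given $N'$, the count $N$ is binomial with success probability $1/c$. The difference $N'-N$ is Poisson with mean $(\gamma+o(1))\Delta$. This gives (H1). Given $N$, the arrivals fall uniformly among the pairs whatever the value of $x$, which gives (H2).

**Verification of (H3) and (H4).** At either demand level, the total count minus the number of occupied pairs is $V=\sum_{j\le m}(N_j-1)_+$. Here the $N_j$ are independent Poisson variables with a common mean $\lambda\to0$, and $m\lambda=a_0+O(\Delta)$.

The mean $\mathbb EV=m(\lambda-1+e^{-\lambda})$ has derivative $1-e^{-\lambda}=o(1)$ with respect to $m\lambda$. So $\mathbb EV=V_0+o(\Delta)$, where $V_0=o(A)$ is its value at $m\lambda=a_0$. For $|t|\le1$,

$$
\log\mathbb Ee^{t(V-\mathbb EV)}\le mt^2\,\mathbb E\big[(N_1-1)_+^2e^{N_1}\big]\le Cm\lambda^2t^2=o(A)\,t^2 .
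$$

Taking $t=\pm K\rho_0$ with $K$ arbitrarily large shows that the event $|V-V_0|>\varepsilon\Delta/4$ has negligible probability.

Set $\ell=\lceil a_0-V_0+(y_*+\varepsilon/2)\Delta\rceil$. Outside that event, $Y<y_*$ implies $D\le\ell-\varepsilon\Delta/4$ at demand $1$. Similarly, $Y'\ge y_*+\varepsilon$ implies $D\ge\ell-1+\varepsilon\Delta/4$ at demand $c$. Since $Y'$ is observed directly, the two facts about the pair code give (H3) and (H4).

### EC.1.6. A Hiding Scheme in Heavy Traffic

We first work with the Gaussian observations in (5), dividing the one at demand $c$ by $\sqrt c$.

Let $\mathcal C$ be the cube formed by the middle third of each side of $[2\sqrt s,2\sqrt{2s}]^p$. Its side length $\ell$ is of order $\sqrt s$. For each $\sigma$, draw $M$ independent uniform codewords in $\mathcal C$, with $M$ chosen below. Each day, pick a uniform codeword $\mathbf w$ among those belonging to $\sigma$.

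Put $v_0=1+\sqrt{\rho_0}$ and $v_x=v_0/(1+\rho_0x)$, which lies in $[1,3/2]$ for $|x|\le B+2$ and large $n$. With $\eta=1-1/c$ and independent standard normal vectors $\mathbf Z_0,\mathbf Z_1,\mathbf Z_2$, let

$$
2\sqrt\Lambda=\mathbf w+\sqrt{v_x-1}\,\mathbf Z_0,\qquad
\mathbf X'=2\sqrt\Lambda+c^{-1/2}\mathbf Z_1,\qquad
\mathbf X=\mathbf X'+\sqrt\eta\,\mathbf Z_2 .
$$

The first of these vectors leaves $[2\sqrt s,2\sqrt{2s}]^p$ with probability at most $2pe^{-\ell^2/2}$. Clipping it to that box therefore changes all laws negligibly, and we analyze the unclipped version. Define

$$
Y=\frac1{\rho_0}\Big(1-\frac{\|\mathbf X-\mathbf w\|_2^2}{pv_0}\Big),
$$

and define $Y'$ in the same way from $\mathbf X'$.

**Verification of (H1) and (H2).** Since $\mathbf X-\mathbf w\sim N(0,v_xI)$, the laws of $Y$ form an exponential family with

$$
\psi(x)=J\big(\rho_0x-\log(1+\rho_0x)\big)/L\to x^2/2 .
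$$

Rotation invariance gives (H2), and shows that the law of $Y$ given $Y'$ does not depend on $x$. Moreover

$$
Y'-Y=\frac{\eta\|\mathbf Z_2\|_2^2}{pv_0\rho_0}+\frac{2\sqrt\eta\,\langle\mathbf X'-\mathbf w,\mathbf Z_2\rangle}{pv_0\rho_0}.
$$

Except with probability exponentially small in $p$, the first term exceeds $\gamma-\varepsilon/2$ and $\|\mathbf X'-\mathbf w\|_2^2\le2p$. Given any value of $\mathbf X'-\mathbf w$ satisfying this bound, the second term is a centered normal variable with variance at most $4\eta/L=o(1/L)$. This proves (H1).

**Verification of (H3) and (H4).** The event $Y\ge y$ says that $\mathbf X$ is within distance $\sqrt{pv_0(1-\rho_0y)}$ of $\mathbf w$. Put

$$
\mathcal V(y)=\big(2\pi ev_0(1-\rho_0y)\big)^{p/2}.
$$

A ball of that radius has volume at most $\mathcal V(y)$. Outside the centered ball, every density $N(0,vI)$ is at most $1/\mathcal V(y)$. For fixed $y,y'$ we also have $\mathcal V(y')/\mathcal V(y)=e^{-(y'-y+o(1))\Delta}$. Choose

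$$
M=\lceil\ell^p/\mathcal V(y_*+\varepsilon/2)\rceil .
$$

For (H4), search for codewords in the ball around $\mathbf X'$ that corresponds to $y_*+\varepsilon$. If there is exactly one, report its label and the value of $Y'$ that it implies. Otherwise report the blank. This is correct unless a codeword other than $\mathbf w$ falls in the ball. That event has probability at most $2M\mathcal V(y_*+\varepsilon)/\ell^p$, which is negligible.

For (H3), the density of $P_{x,\sigma}(\mathbf X\in\cdot\,,Y<y_*)$ is an average of $M$ independent translates of a function bounded by $1/\mathcal V(y_*)$. Its mean $\bar q$ over the code does not depend on $\sigma$, and its pointwise variance is at most $\bar q/(M\mathcal V(y_*))$.

The function $\bar q$ is dominated by the density of a uniform point of $\mathcal C$ plus $N(0,v_xI)$ noise. That density is a product of one-dimensional densities. Each is at most $\ell^{-1}e^{-t^2/3}$ at distance $t\ge0$ from the corresponding side of $\mathcal C$. Hence $\int\sqrt{\bar q}\le\ell^{p/2}(1+C/\ell)^p$. The expected norm in (H3) is therefore at most

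$$
2\Big(\frac{\ell^p}{M\mathcal V(y_*)}\Big)^{1/2}e^{Cp/\ell}\le e^{-(\varepsilon/4+o(1))\Delta},
$$

where we used $p/\ell=o(\sqrt p)=o(\Delta)$.

**Return to counts.** Because $\Psi$ has a left inverse, it preserves distances between laws. By (5) and $p/s=o(1/n)$, the conclusions of Lemma 4 hold for the Poisson counts, with an additional error $o(n^{-1/2})$ in the total variation bound.

### EC.1.7. Summarizing

In both regimes $\rho\sim\sqrt{L/J}$. If $\gamma<2/\pi$, then $(\log c)/\rho\to\gamma$, and Theorem 2 with $|\mathcal F|=1$ gives $R_n\le n^{-\alpha(\gamma)+o(1)}$.

For the lower bounds, let $\nu_\pm\in\mathcal P$ be the rate laws under $P_\pm$. By Lemma 4, the last factor in (4) tends to one.

Suppose $\gamma<2/\pi$. Take $r-1$ and $\varepsilon$ small, and put $\gamma'=(\gamma-2\varepsilon)/r^2$. Then $r\alpha(\gamma')+r^2-1<1/2$, so errors of order $n^{-1/2}$ are immaterial. Lemmas 3(b) and 4 give

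$$
R_n\ge n^{-r\alpha(\gamma')-(r^2-1)-o(1)} .
$$

Letting $r\downarrow1$ and $\varepsilon\downarrow0$ yields the exponent $\alpha(\gamma)$.

Suppose $2/\pi<\gamma<\infty$. Choose $r$ and $\varepsilon$ with $y_*+2\varepsilon<\gamma$. Lemmas 3(c) and 4 give $R_n\to1/2$. The case $\gamma=\infty$ follows by monotonicity in $c$. This proves Theorem 1. ∎

## EC.2. Proof of Lemma 2

Since $W$ is bounded, (8) shows that $\operatorname{Re}W$ is the Poisson integral of $\frac12-\frac12(1-\xi^2)_+$. This has three consequences.

- $\operatorname{Re}W\to1/2$ at infinity.
- For $u>0$, the function $t\mapsto\operatorname{Re}W(t+iu)$ has its unique minimum at $t=0$. Indeed, $(1-\xi^2)_+$ is a mixture of indicators of centered intervals, and the Cauchy density is symmetric and strictly unimodal.
- For $\gamma=\Gamma(u)$, we have $W(iu)=\frac12\mathbb E\min(\Xi^2,1)=\alpha(\gamma)+u\gamma<\frac12$.

We use Laplace's method in the following standard form. Let $\varphi$ be analytic near a horizontal segment. Suppose that $\operatorname{Re}\varphi$ attains its maximum on the segment only at an interior point $\xi_0$, where $\varphi'=0$ and $\varphi''<0$. Then

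$$
\int e^{L\varphi}=(1+o(1))\sqrt{\frac{2\pi}{L|\varphi''(\xi_0)|}}\;e^{L\varphi(\xi_0)},
$$

uniformly over compact families of such functions and segments.

**(a)** Replace $[-1,1]$ by the path that goes from $-1$ to $-M$, follows the upper semicircle to $M$, and returns to $1$. On this path $|e^{irL\xi y}|\le1$ for $y\ge0$. Also $\operatorname{Re}W$ is arbitrarily close to $1/2$ on the whole path once $M$ is large. This proves (a).

**(b)** Let $u=\Gamma^{-1}(\gamma)$, and use the polygonal path

$$
-1\to-M\to-M+iu\to M+iu\to M\to1 .
$$

The exponent is $rL\varphi$, where $\varphi(\xi)=-i\gamma\xi-W(\xi)$. We have

$$
\varphi(iu)=-\alpha(\gamma),\qquad\varphi'(iu)=-i\big(\gamma+z(iu)\big)=0,\qquad\varphi''(iu)=\Gamma'(u)<0 .
$$

On the top side, $\operatorname{Re}\varphi$ has its unique maximum at $iu$. On the other sides, $\operatorname{Re}\varphi\le u\gamma-\operatorname{Re}W$. For large $M$ this is strictly less than $u\gamma-W(iu)=-\alpha(\gamma)$. Laplace's method gives (b).

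**(c)** Write $\beta(x)=\int_{-1}^1e^{L(irx\xi-g(\xi))}d\xi$, where

$$
g(\xi)=r\big(W(\xi)+2i\xi/\pi\big)-\xi^2/2 .
$$

By (6), $g$ extends analytically to the unit disc and is real on the imaginary axis. It satisfies $g(\xi)=(r-1)\xi^2/2+O(\xi^3)$, and $\operatorname{Re}g=(r-1)\xi^2/2$ on $[-1,1]$.

Choose $\tau\in(0,1/2)$ such that $\operatorname{Re}g''\ge(r-1)/2$ whenever $|\operatorname{Re}\xi|,|\operatorname{Im}\xi|\le\tau$. Since $g'(iv)$ is purely imaginary,

$$
\operatorname{Re}g(t+iv)\ge g(iv)+(r-1)t^2/4,\qquad|t|,|v|\le\tau .
$$

Take a small $v$ with $vx\ge0$. Replace $[-\tau,\tau]$ by its translate by $iv$, joined to the real axis by two vertical segments. Because $g(iv)=O(v^2)$, the path outside the translate contributes $O(e^{-L(r-1)\tau^2/8})$. On the translate, the integrand has modulus at most $e^{-L(rvx+g(iv))}$.

If $|x|\ge\delta$, a sufficiently small fixed $|v|>0$ makes both contributions exponentially small.

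If $x$ is near zero, the implicit function theorem gives a critical point $v=v(x)\sim rx/(r-1)$ of $v\mapsto rvx+g(iv)$. Let $I(x)$ be the critical value. Laplace's method shows that the translate contributes a positive quantity of order $L^{-1/2}e^{-LI(x)}$. This dominates the rest on a neighborhood of zero where $I(x)\le(r-1)\tau^2/16$. ∎

## EC.3. Proof of Theorem 3

Let $d=\min(p,A)$. For two rate laws $\nu,\nu'$, put $\delta(c)=\mathrm{TV}(\mu_{\nu,c},\mu_{\nu',c})$. This is nondecreasing in $c$, by thinning.

### EC.3.1. Stability Inequalities

**Lemma 5.** *There are universal constants $C_0\ge1$ and $\kappa\in(0,1)$ such that, for all $\nu,\nu'\in\mathcal P(p,A)$ and $c>1$:*

- *(a) $\delta(c)\le e^{C_0d(c-1)^2}\delta(1)^\kappa$ if $c\le9/8$.*
- *(b) $\delta(c)\le e^{C_0Ac}\,\delta(1)^{\kappa/\log(ec)}$.*
- *(c) $\delta(c)\le e^{C_0p}\,\delta(1)^{\kappa/c}$ if $p<\infty$, whatever the value of $A$.*

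*Proof of (a).* Let $t=2(c-1)\le1/4$. Consider a disc with the outer half of one radius removed. Seen from the center, the slit has a universal positive harmonic measure. By the two-constants theorem, it suffices to find an analytic function on a disc of radius $t$ with three properties: it equals $\mu_{\nu,c}f-\mu_{\nu',c}f$ at the center, its modulus is at most $\delta(1)$ on the slit, and its modulus is at most $e^{2dt^2}$ throughout.

If $d=A$, use $\zeta\mapsto\mu_{\nu,\zeta}f-\mu_{\nu',\zeta}f$ on $|\zeta-c|\le t$, with slit $[c-t,1]$. The growth bound follows from (7).

If $d=p$, let $K_w(\lambda)$ be the sequence with generating function

$$
\zeta\mapsto\exp\{c\lambda(\zeta-1)+w\lambda(\zeta-1)^2\},\qquad|w|\le t .
$$

The sequence generated by $(\zeta-1)^je^{c\lambda(\zeta-1)}$ is the Poisson$(c\lambda)$ mass function times a Charlier polynomial. These polynomials are orthogonal under that law, with squared norms $j!/(c\lambda)^j$. The Cauchy–Schwarz inequality gives

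$$
\|K_w(\lambda)\|_1^2\le\sum_{j\ge0}\binom{2j}j\Big|\frac wc\Big|^{2j}\le(1-4t^2)^{-1/2}\le e^{4t^2}.
$$

Pair $f-\frac12$ with $\int\bigotimes_iK_w(\lambda_i)\,(\nu-\nu')(d\lambda)$. The result is analytic in $w$, is bounded by $e^{2pt^2}$, and has the required value at $w=0$.

For $w\in[t/2,t]$, the polynomial $1+c(\zeta-1)+w(\zeta-1)^2$ is a probability generating function. So $K_w(\lambda)$ is obtained from Poisson$(\lambda)$ by independently deleting, keeping or duplicating each arrival. This gives the bound $\delta(1)$ on the slit.

*Proof of (b).* The substitution $\zeta=(2+v+v^{-1})/4$ maps $|v|=1$ onto $[0,1]$, and it maps some $v_c\in(1,4c]$ to $c$. The modulus of $\mu_{\nu,\zeta}f-\mu_{\nu',\zeta}f$ is at most $\delta(1)$ on $|v|=1$. By (7), it is at most $e^{8eAc}$ on $|v|=ev_c$. The three-circles theorem gives the exponent $1/\log(ev_c)\ge1/(3\log(ec))$.

*Proof of (c).* We first record a Fourier estimate. Suppose that a smooth $2\pi$-periodic function $G$ satisfies, on $[-\pi,\pi]$,

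$$
|G|\le e^{-a\theta^2},\qquad|G'-imG|\le Ka|\theta|e^{-a\theta^2},\tag{11}
$$

with $a\ge0$, $m$ real and $K\ge1$. Then its Fourier coefficients satisfy $\sum_j|G_j|\le CK$. Indeed, Parseval's identity gives

$$
\sum_j\big(1+a+(j-m)^2\big)|G_j|^2\le CK^2\sqrt{1+a},
$$

while $\sum_j(1+a+(j-m)^2)^{-1}\le C/\sqrt{1+a}$. The Cauchy–Schwarz inequality finishes the estimate.

For $\operatorname{Re}w\ge1/2$, put $M=1+|w|$ and

$$
s_w(\zeta)=\frac{2c(1-\zeta)}{w(1-\zeta)+1+\zeta}.
$$

This is analytic near the closed unit disc. On $\zeta=e^{i\theta}$ it equals

$$
s(\theta)=\frac{2c\sin(\theta/2)}{q},\qquad q=w\sin(\theta/2)+i\cos(\theta/2).
$$

We have $|q|\le M$ and $|q|\ge\frac12|\sin(\theta/2)|$. Together with $1\le|q|+M|\sin(\theta/2)|$, this gives $|q|\ge1/(3M)$. Since $s'=ic/q^2$,

$$
|s|\le3cM|\theta|,\qquad|s'+ic|\le27cM^4|\theta|,\qquad
\operatorname{Re}s=\frac{2c\operatorname{Re}w\,\sin^2(\theta/2)}{|q|^2}\ge\frac{c\,\theta^2}{(\pi M)^2}.
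$$

Thus $G=e^{-\lambda s}$ satisfies (11) with $a=c\lambda/(\pi M)^2$, $m=c\lambda$ and $K=CM^6$.

When $\operatorname{Re}w=2c$, we also have

$$
1-|1-s|^2=\frac{4c^2\sin^2(\theta/2)}{|q|^2}\ge\frac{4c^2\theta^2}{(\pi M)^2}.
$$

For $G=(1-s)^j$, we have $G'-icjG=-j(1-s)^{j-1}(s'+ic-ics)$. So (11) holds with $a=jc^2/(\pi M)^2$, $m=cj$ and $K=CM^6$.

Take a finitely supported $f$ with $|f|\le1$. Let $F(w)$ be its pairing with the Taylor coefficients of

$$
\int\prod_{i=1}^pe^{-\lambda_is_w(\zeta_i)}\,(\nu-\nu')(d\lambda).
$$

Then $F$ is analytic, $F(1)=\mu_{\nu,c}f-\mu_{\nu',c}f$, and $|F(w)|\le2(CM^6)^p$. On the line $\operatorname{Re}w=2c$, the same generating function equals

$$
\sum_{\mathbf j}(\mu_{\nu,1}-\mu_{\nu',1})(\mathbf j)\prod_i\big(1-s_w(\zeta_i)\big)^{j_i},
$$

so there $|F(w)|\le2\delta(1)(CM^6)^p$. Apply the three-lines theorem to $F(w)(1+w)^{-6p}$ on $1/2\le\operatorname{Re}w\le2c$. The exponent of $\delta(1)$ at $w=1$ is $1/(4c-1)$. Taking the supremum over $f$ proves (c). ∎

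### EC.3.2. Upper Bound

We use the testing argument of Donoho and Liu (1991). Suppose that, for all pairs in the class,

$$
\delta(1)\le n^{-1/4}\quad\Longrightarrow\quad\delta(c)<\varepsilon/2.\tag{12}
$$

Fix $f$ and an integer $j$. The data laws with $\mu_{\nu,c}f\le j\varepsilon/2$ form a convex set, as do those with $\mu_{\nu,c}f\ge(j+1)\varepsilon/2$. All these laws are dominated by the law of a unit-rate Poisson day. By (12), the two sets are at $L^1$ distance at least $2n^{-1/4}$.

The Hahn–Banach theorem gives a function bounded by one whose means on the two sets are separated by this amount. By Hoeffding's inequality, its sample mean tests between the sets with error probability at most $e^{-\sqrt n/2}$. If one of the sets is empty, the test is trivial. Running these tests for $0\le j\le2/\varepsilon$ locates $\mu_{\nu,c}f$ within $\varepsilon/2$ with probability tending to one. So $R_n\le\varepsilon$ for large $n$.

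It remains to verify (12) when $c-1\le h/C_\varepsilon$. Note that $L/\log(e+L)\le k\le L$, so $k\to\infty$ uniformly in $A\ge1$. Let $K$ be a large constant depending on $\varepsilon$.

**Case $k\le8K^2d$.** Here $h\le C_K\sqrt{k/d}$, with $C_K$ depending only on $K$. For large $C_\varepsilon$ we have $c\le9/8$, and Lemma 5(a) gives

$$
\delta(c)\le\exp\{C_0C_K^2k/C_\varepsilon^2-\kappa L/4\}\to0 .
$$

**Case $k>8K^2d$.** Put $c_1=\max\{1,k/(KA)\}$ and $c_2=\max\{1,k/(Kp)\}$. Since $\chi>8K^2$, for $C_\varepsilon\ge16K^2$ we have

$$
c\le1+\frac{2\chi}{C_\varepsilon}\le\frac{1+\chi}{4K^2}\le c_1c_2 .
$$

We claim that $\delta(c_1)\le e^{-\kappa k/8}$. This is immediate if $c_1=1$. Otherwise $\log(ec_1)\le\log(e+L/A)$, and Lemma 5(b) gives $\delta(c_1)\le e^{C_0k/K-\kappa k/4}$, which proves the claim for large $K$.

If $c_2=1$, (12) follows. Otherwise, apply Lemma 5(c) to the rates $c_1\Lambda$. For large $K$ it gives

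$$
\delta(c_1c_2)\le\exp\{p(C_0-\kappa^2K/8)\}<\varepsilon/2 .
$$

### EC.3.3. Lower Bound

By (4) and monotonicity, it suffices to find a pair with $\delta(1)=O(n^{-2})$ and $\delta(c)\ge1-\varepsilon$ at some $c\le1+C_\varepsilon h$. Let $\kappa_1>0$ be a small universal constant.

**Case $k\le\kappa_1d$.** Then $k\le A$, which forces $L\le2k$. Use the pair code of Section EC.1.5 with $m=\lfloor d/2\rfloor$ pairs and total rate $m$. Let the two rate laws correspond to $\sigma=\pm1$. Take

$$
c=1+10e^2\sqrt{L/m}.
$$

Then $c\le2$ if $\kappa_1$ is small, and $c-1\le Ch$.

At demand $c$, the number of occupied pairs is Binomial$(m,1-e^{-c})$. Its means at demand $1$ and demand $c$ differ by at least $10\sqrt{Lm}$. Let $\ell$ be the integer nearest their midpoint. By Hoeffding's inequality, $D\le\ell-3L$ at demand $1$ and $D\ge\ell+3L$ at demand $c$, each except with probability $n^{-2}$. Since $2^{-3L}\le n^{-2}$, some code has $\delta(1)=O(n^{-2})$ and $\delta(c)=1-O(n^{-2})$.

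**Case $k>\kappa_1d$.** Then $\chi\ge\kappa_1$, so $1+\chi\le Ch$. It suffices to treat $c=K(1+\chi)$ with $K$ depending only on $\varepsilon$. Put

$$
a=\min(A,k),\qquad m=\min(p,\lceil k\rceil),\qquad N=\lceil9k\rceil,\qquad M=\binom{N+m}m+2\le\Big(\frac{Ck}m\Big)^m .
$$

Draw $2M$ independent uniform points $\mathbf U_j$ in $[0,\sqrt{a/m}]^m$. Let the rate vector $\lambda^{(j)}$ be the coordinatewise square of $\mathbf U_j$, so that $|\lambda^{(j)}|\le a$.

At demand $c$, the Bhattacharyya bound shows that maximum likelihood misidentifies $j$ with probability at most $\sum_{i\ne j}e^{-c\|\mathbf U_i-\mathbf U_j\|_2^2/2}$. Since $k^2/(am)\le1+\chi$, the expectation of this sum is at most

$$
2M\Big(\frac{2\pi m}{ca}\Big)^{m/2}\le2\Big(\frac{C'k^2}{cam}\Big)^{m/2}\le2\Big(\frac{C'}K\Big)^{m/2}\le\frac\varepsilon4
$$

for large $K$. Fix a realization whose average error is at most $\varepsilon/4$, and keep the best $M$ vectors. Each is identified with error probability at most $\varepsilon/2$.

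There is a nonzero signed measure on these $M$ vectors that annihilates the constants and the $M-2$ functions

$$
\lambda\mapsto\mathbb P_\lambda(\mathbf X=\mathbf x),\qquad x_1+\dots+x_m\le N,
$$

where the probabilities are taken at demand $1$. Normalize its positive and negative parts to obtain $\nu$ and $\nu'$. Their supports are disjoint, so $\delta(c)\ge1-\varepsilon$.

At demand $1$, their count laws agree on all days with at most $N$ arrivals. By (3), $3\max(1,k/A)\ge\sqrt{e+L/A}$, and hence $N/(ea)\ge\sqrt{e+L/A}$. Therefore

$$
\delta(1)\le\mathbb P(\text{Poisson}(a)>N)\le(ea/N)^N\le n^{-9/2}.
$$

This completes the proof of Theorem 3. ∎
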